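\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}

\title{Cannibalization identifies competitiveness: feedback between competing time series under arbitrary hidden quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product that sells well one week tends to sell well the next, either because sales make it more competitive or because it has a quality that the analyst does not see. We prove that competition separates these explanations. We multiply each weight of Garnier's concurrent model by an unobserved, time-varying quality with a completely unrestricted law. If all customers are counted and their number is independent of the qualities, the law of two consecutive weeks determines the causal response of market shares to past sales, including the part that goes through prices and rankings. This becomes false when customers can leave uncounted. When non-buyers are counted and weights are bounded, a closed-form estimator recovers the effect of one more sale from a single non-stationary trajectory, without any contraction condition. Its error is parametric, up to a term exponentially small in the traffic, and we prove a matching lower bound.
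\end{abstract}

\section{Introduction}

Models of competing sales are fitted in order to forecast, but they are also read as descriptions of the market. A retailer wants to know what an extra sale, a better rank or a higher price will do to a product. This is harder than forecasting, because the unobserved qualities that drive sales also drive ranks and prices.

Garnier \cite{Gar20} models competition by sharing the total demand in proportion to weights $\phi(y_{i,t-1},\theta_{i,t})$, where $y_{i,t-1}$ is the past market share of product $i$ and $\theta_{i,t}$ contains its covariates. He points out that unrecorded features are a weakness of the model. On E-commerce data, his fitted competitiveness function $\phi$ increases with the margin, and over a wide range with the price. He attributes this to product quality and to the feedback from sales to pricing. In this paper, we ask whether the true competitiveness function can be recovered at all when such features are present.

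We allow one hidden quality per product and per week, so there are as many nuisance variables as observations. The answer is nevertheless positive, and the reason is cannibalization. Purchase probabilities add up to one, so the sales of the rivals give a second measurement of the purchase probability of a product. This measurement reveals how much of its success was luck.

Section \ref{sec:model} describes the model. Section \ref{sec:id} proves the main result, Theorem \ref{th:id}, which identifies the feedback with no assumption on the law of the qualities. It also shows that the result fails when some customers are not counted. Section \ref{sec:est} gives estimators that work on one trajectory, with upper and lower risk bounds. Section \ref{sec:app} draws the consequences for prices and rankings.

\subsection*{Previous Work}

The problem of telling true contagion from heterogeneity goes back to Feller \cite{Fel43} and to Bates and Neyman \cite{BN52}; see also \cite{Hec81}. The usual solutions restrict the hidden variable. It is constant over time in the theory of count panels with feedback \cite{Cha92,Woo97,BGW02}, and in the general characterization of feedback-robust moments by Bonhomme, Dano and Graham \cite{BDG25}. It is Markov, and subject to invertibility conditions, in \cite{HS12}. Stationarity assumptions lead to bounds \cite{Tor19}. In continuous time, Mossel and Sridhar \cite{MS26} detect excitation when the baselines are smooth, and Jung and Lee \cite{JL26} obtain generic local identification with one stationary latent signal. In markets, popularity has been separated from quality by experiments \cite{SDW06} or by a variability condition on user features \cite{Ten23}. Price effects are usually identified with external instruments \cite{BLP95,BH14}.

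Several of our ingredients have precedents. Variation in group size identifies linear peer effects in \cite{Lee07,Gra08}, and shocks to attendance are used as instruments for later demand in \cite{GS16}. The closest idea is that of Eckles, Ignatiadis, Wager and Wu \cite{EIWW20}, who use the known noise of a running variable as a randomization. They treat a threshold rule, and their bounds give only partial identification for binomial noise. Comparing two orders of arrival, as in Lemma \ref{lem:two}, is classical for exchangeable urns \cite{HLS87}. Our explicit estimator rests on the Poisson identity of Robbins and Chen \cite{Rob56,Che75}.

To our knowledge, Theorem \ref{th:id} is the first point identification of a nonparametric feedback between count series in which the hidden process is unrestricted. It needs no stationarity, Markov property, independence between products, moment condition or tail condition.

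\paragraph{Notation.} We write $\N=\{0,1,\dots\}$, $\ii=\sqrt{-1}$, $\|x\|=\sum_i|x_i|$ and $p^x=\prod_ip_i^{x_i}$. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.

\section{Model}\label{sec:model}

\subsection{Observations}

Customers choose in a finite set $\I$ of at least two options. We observe $X_t=(x_{i,t})_{i\in\I}$, where $x_{i,t}$ is the number of customers who choose $i$ in week $t$. The total $N_t=\|X_t\|$ is the \emph{traffic}. There are two main cases.
\begin{itemize}
\item In a \emph{closed market}, $\I=\{1,\dots,d\}$. A product gains only what its rivals lose, and the data are the sales alone.
\item In a market with an \emph{outside option}, $\I=\{0,1,\dots,d\}$, and $x_{0,t}$ counts the visitors who buy nothing.
\end{itemize}

\subsection{Modeling dispersion and competition}

Each option has a weight $w_{i,t}>0$, and the outside option has weight $1$. Given the past, the weights and the traffic, the customers choose independently with probabilities
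\[p_{i,t}=\frac{w_{i,t}}{\sum_{j\in\I}w_{j,t}}.\]
With an outside option and a Poisson traffic of mean $s(t)$, the counts are independent Poisson variables of means $s(t)w_{i,t}/(1+\sum_{j\ge1}w_{j,t})$. This is the model of \cite{Gar20}, except that $x_{0,t}$ is not recorded there. The closed market is its limit for large weights, in which $s(t)$ is exactly the expected total of sales.

\subsection{Modeling hidden quality and feedback}

The weights evolve according to
\[w_{i,t+1}=\xi_{i,t+1}\,\Phi_i(X_t),\]
where $\xi_{i,t+1}>0$ is the hidden quality and $\Phi_i:\N^\I\to(0,\infty)$ is the feedback function. The qualities of week $t+1$ may depend in any way on the probabilities $p_t$. Given $p_t$, they do not depend on the choices actually made in week $t$, whose effect is described by $\Phi$.

The main example is
\begin{equation}\label{eq:garnier}
\Phi_i(x)=\phi\big(x_i/s,\ \theta_i(x)\big),
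\end{equation}
where $s$ is the expected traffic and $\theta_i(x)$ gives the price, margin or rank of product $i$ after a week with sales $x$. Everything below can be read conditionally on the information available at the start of the first week. Older sales and list prices may therefore enter $\Phi$ and be correlated with the qualities.

\subsection{Summary}

A \emph{market} observed over two weeks is a triple $(\Phi,\mu,q)$. Here $\mu$ is the law of the hidden pair $(p_1,\xi_2)$. It is any law under which all coordinates are positive. The traffic $(N_1,N_2)$ is independent of this pair, and its probability mass function $q$ is positive on $\N^2$. None of $\Phi,\mu,q$ is known. Let
\[p_{i,2}(x)=\frac{\xi_{i,2}\Phi_i(x)}{\sum_j\xi_{j,2}\Phi_j(x)}\]
be the shares that would follow if the first week's sales were set to $x$. The law of $(X_1,X_2)$ is
\begin{equation}\label{eq:law}
P_{\Phi,\mu}(x,x')=q(\|x\|,\|x'\|)\,\frac{\|x\|!\,\|x'\|!}{\prod_i x_i!\,x_i'!}\ \E\big[p_1^{\,x}\,p_2(x)^{x'}\big].
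\end{equation}

Only the ratios $\Phi_i/\Phi_j$ affect the shares, and a constant factor can be moved from $\Phi_i$ to $\xi_{i,2}$. An experiment that sets the first week's sales at will would thus determine each ratio up to a constant, and no more. We show that the law \eqref{eq:law} determines just as much.

\section{Identification of the competitiveness function}\label{sec:id}

\subsection{Moment arrays}

A function $M:\N^m\to\mathbb C$ is a \emph{moment array} if $M(x)=\int p^x\,\nu(dp)$ for a finite complex measure $\nu$ on $(0,1]^m$. Linear combinations and shifts $M(\cdot+y)$, $y\in\N^m$, of moment arrays are moment arrays. So are pointwise products: take the image of the product measure under coordinatewise multiplication.

\begin{lem}\label{lem:arrays}
\begin{enumerate}
\item If a shift of $M$ vanishes identically, then $\nu=0$.
\item If a product of finitely many moment arrays vanishes identically, then one of the factors does.
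\end{enumerate}
\end{lem}

\begin{proof}
If $M(\cdot+y)=0$, the Stone--Weierstrass theorem gives $p^y\nu=0$. As $p^y>0$, we get $\nu=0$.

For the second point, let $\nu_1,\dots,\nu_r$ be the measures, and put $L_j(\zeta)=\int p^\zeta\,\nu_j(dp)$ for $\zeta\in(0,\infty)^m$. These functions are real-analytic. By the first point, the image of $\nu_1\otimes\dots\otimes\nu_r$ under multiplication is zero, so $L_1\cdots L_r=0$ on $(0,\infty)^m$. Hence some $L_j$ vanishes identically, and we apply the first point with $y=(1,\dots,1)$.
\end{proof}

\subsection{Two competing series}

The next lemma is the core of the paper. It places no restriction on the function $g$.

\begin{lem}\label{lem:two}
Let $(\rho,U)$ and $(\tilde\rho,\tilde U)$ be random elements of $(0,1)\times\R$. Put
\[M_\omega(k,l)=\E\big[\rho^k(1-\rho)^le^{\ii\omega U}\big],\]
and define $\tilde M_\omega$ in the same way. If $g:\N^2\to\R$ satisfies $\tilde M_\omega=e^{\ii\omega g}M_\omega$ for all real $\omega$, then $g$ is constant.
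\end{lem}

\begin{proof}
Each $M_\omega(k,l)$ is continuous in $\omega$ and positive at $\omega=0$, so it is nonzero for small $\omega$. Fix $(k,l)$. Write $M_{uv}=M_\omega(k+u,l+v)$, and use the same convention for $\tilde M$ and $g$. Define
\[a=g_{10}-g_{00},\qquad b=g_{00}-g_{01},\qquad c=a+b,\qquad \beta=\frac{M_0(k+1,l)}{M_0(k,l)}\in(0,1).\]
One prime denotes the same quantities at $(k+1,l)$, and two primes denote them at $(k,l+1)$.

\emph{Step 1: one more customer.} Since $\rho+(1-\rho)=1$, both $M$ and $\tilde M$ satisfy Pascal's rule. Thus
\begin{equation}\label{eq:pascal}
M_{00}=M_{10}+M_{01}=e^{\ii\omega a}M_{10}+e^{-\ii\omega b}M_{01}.
\end{equation}
If $\rho$ is almost surely constant, this gives $\rho e^{\ii\omega a}+(1-\rho)e^{-\ii\omega b}=1$ for small $\omega$. Then $a=b=0$ at every $(k,l)$, and we are done.

From now on $\rho$ is not constant. At $\omega=0$, the Cauchy--Schwarz inequality gives $M_{20}/M_{11}>M_{11}/M_{02}$, that is, $\beta'>\beta''$.

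By \eqref{eq:pascal}, $(e^{\ii\omega a}-1)M_{10}=(1-e^{-\ii\omega b})M_{01}$. Dividing by $\omega$ and letting $\omega\to0$ gives $\beta a=(1-\beta)b$. Moreover $c=g_{10}-g_{01}=b'+a''$. Therefore
\begin{equation}\label{eq:abc}
a=(1-\beta)c,\qquad b=\beta c,\qquad c=\beta'c'+(1-\beta'')c''.
\end{equation}
Let $S(u)=|\sin(\omega u/2)|$. Eliminating each unknown in turn from \eqref{eq:pascal} and taking moduli, we obtain
\[S(a)|M_{10}|=S(b)|M_{01}|,\quad S(c)|M_{01}|=S(a)|M_{00}|,\quad S(c)|M_{10}|=S(b)|M_{00}|.\]

\emph{Step 2: two more customers, in either order.} The second identity at $(k+1,l)$ and the third at $(k,l+1)$ read
\[S(c')|M_{11}|=S(a')|M_{10}|,\qquad S(c'')|M_{11}|=S(b'')|M_{01}|.\]
Together with the first identity, they give for small $\omega$
\begin{equation}\label{eq:sines}
S(a)\,S(b'')\,S(c')=S(b)\,S(a')\,S(c'').
\end{equation}
The squares of both sides are analytic, so \eqref{eq:sines} holds for all $\omega$.

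Suppose that $cc'c''\ne0$. By \eqref{eq:abc}, the six arguments in \eqref{eq:sines} are nonzero. The first positive zero of each side determines its largest argument in absolute value. Cancelling the corresponding factors and repeating, we get an equality of multisets:
\[\{|a|,|b''|,|c'|\}=\{|b|,|a'|,|c''|\}.\]
We know that $|a'|<|c'|$ and $|b''|<|c''|$. If $|c'|\neq|c''|$, it follows that $|c'|=|b|$ and $|c''|=|a|$. Then $|c|=|c'|+|c''|$, which contradicts the last identity of \eqref{eq:abc}. So $|c'|=|c''|$ and $\{|a|,|b''|\}=\{|b|,|a'|\}$.

If $|a|\neq|b|$, then $|a|=|a'|$ and $|b|=|b''|$, whence
\[|c|/|c'|=(1-\beta')+\beta''<1.\]
But by \eqref{eq:abc}, $|c|/|c'|$ equals either $1+\beta'-\beta''$, which exceeds $1$, or $|(1-\beta')-\beta''|$, which is less than $(1-\beta')+\beta''$. Hence $|a|=|b|$, which means $\beta=1/2$. We have shown that, at every $(k,l)$,
\begin{equation}\label{eq:alt}
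c\,c'\,c''\,(2\beta-1)=0.
\end{equation}

\emph{Step 3: from a local alternative to a global one.} Consider the moment arrays
\begin{align*}
Q_\omega(k,l)&=\tilde M_{10}M_{01}-M_{10}\tilde M_{01}=M_{10}M_{01}\,e^{\ii\omega g_{01}}(e^{\ii\omega c}-1),\\
D(k,l)&=M_0(k+1,l)-M_0(k,l+1)=(2\beta-1)M_0(k,l).
\end{align*}
By \eqref{eq:alt}, for every $\omega$ and every $(k,l)$,
\[Q_\omega(k,l)\,Q_\omega(k+1,l)\,Q_\omega(k,l+1)\,D(k,l)=0.\]
The array $D(k,l)=\E[\rho^k(1-\rho)^l(2\rho-1)]$ is not identically zero, by Lemma \ref{lem:arrays}, because $\rho$ is not constant. The same lemma then gives $Q_\omega=0$ for every $\omega$. Fixing $(k,l)$ and taking $\omega$ small, we get $c=0$. By \eqref{eq:abc}, $a=b=0$ everywhere.
\end{proof}

\subsection{Identification theorem}

Fix two options $i\ne j$, and let $\sigma$ exchange the coordinates $i$ and $j$. We consider two conditions on the ratio $R=\Phi_i/\Phi_j$.
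\begin{itemize}
\item[(F)] For each $(k,l)$, $R$ takes finitely many values on $\{x:x_i=k,\ x_j=l\}$.
\item[(S)] $R(\sigma x)=1/R(x)$ for all $x$, and $\sigma X_1$ does not have the law of $X_1$.
\end{itemize}

Condition (F) is automatic when there are two options. For any number of options, it holds in the model \eqref{eq:garnier} with an arbitrary $\phi$, as soon as $\theta_i$ takes finitely many values for each value of $x_i$. Ranks, and prices in a finite grid, may thus be arbitrary functions of all the sales.

The first half of (S) holds whenever the products are treated interchangeably, whatever the interactions between them. This covers feedback through the realized share $x_i/\|x\|$. The second half is a property of the observed law.

\begin{theorem}\label{th:id}
Let $(\Phi,\mu,q)$ and $(\tilde\Phi,\tilde\mu,\tilde q)$ be two markets with the same law of $(X_1,X_2)$. Suppose that $R=\Phi_i/\Phi_j$ and $\tilde R=\tilde\Phi_i/\tilde\Phi_j$ both satisfy (F), or both satisfy (S). Then $R/\tilde R$ is constant.

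If this hypothesis holds for every pair of options, then for every $x$ the shares $p_2(x)$ have the same law in the two markets.
\end{theorem}

\begin{rem}
The last statement is causal. It gives the law of next week's shares when this week's sales are \emph{set} to $x$. This is in general different from their law when the sales are \emph{observed} to be $x$, which is what a forecasting model learns.
\end{rem}

\begin{proof}
We have $q=\tilde q$, since the traffic is observed. By \eqref{eq:law} and Lemma \ref{lem:arrays}, for each $x$ the measure $\E[p_1^x\,\one\{p_2(x)\in\cdot\}]$ is the same in the two markets. Put $U=\log(\xi_{i,2}/\xi_{j,2})$, so that
\[\log\frac{p_{i,2}(x)}{p_{j,2}(x)}=U+\log R(x).\]
Let $M_\omega$ be the moment array of $\nu_\omega=\E[e^{\ii\omega U}\one\{p_1\in\cdot\}]$, and define $\tilde\nu_\omega,\tilde M_\omega$ from the second market. With $g=\log(R/\tilde R)$, we obtain
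\begin{equation}\label{eq:phase}
\tilde M_\omega(x)=e^{\ii\omega g(x)}M_\omega(x)\qquad\text{for all }x\text{ and }\omega.
\end{equation}
If there are two options, Lemma \ref{lem:two} shows that $g$ is constant. Otherwise, write $x=(k,l,m)$ and $p=(p_i,p_j,p_*)$, where $m$ and $p_*$ collect the other coordinates. The measures $\nu_\omega$ and $\tilde\nu_\omega$ are carried by the set where
\begin{equation}\label{eq:cannibal}
p_i+p_j=1-\|p_*\|.
\end{equation}

\emph{Case (F).} Fix $k,l,\omega$, and let $\gamma$ range over the finitely many values of $g(k,l,\cdot)$. The moment arrays
\[m\longmapsto\tilde M_\omega(k,l,m)-e^{\ii\omega\gamma}M_\omega(k,l,m)\]
have a product that vanishes identically. By Lemma \ref{lem:arrays}, one of them vanishes identically. For any $m,m'$, it follows that $e^{\ii\omega g(k,l,m)}=e^{\ii\omega g(k,l,m')}$ for all small $\omega$. So $g$ depends only on $(k,l)$.

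By \eqref{eq:phase} and Lemma \ref{lem:arrays}, the measures $p_i^kp_j^l\,\tilde\nu_\omega$ and $e^{\ii\omega g(k,l)}p_i^kp_j^l\,\nu_\omega$ have the same image under $p\mapsto p_*$. We integrate $(1-\|p_*\|)^{-k-l}$ against this image. This function is integrable because, by \eqref{eq:cannibal},
\[\frac{p_i^kp_j^l}{(1-\|p_*\|)^{k+l}}=\rho^k(1-\rho)^l\le1,\qquad\text{where }\rho=\frac{p_i}{p_i+p_j}.\]
The result is the hypothesis of Lemma \ref{lem:two}. Hence $g$ is constant.

\emph{Case (S).} Here $g(\sigma x)=-g(x)$, so $g(k,k,m)=0$. By \eqref{eq:phase}, $\nu_\omega$ and $\tilde\nu_\omega$ give the same integral to every polynomial in $p_ip_j$ and $p_*$. Now $p^x+p^{\sigma x}$ is symmetric in $p_i,p_j$, so by \eqref{eq:cannibal} it is such a polynomial. Therefore
\[\tilde M_\omega(x)+\tilde M_\omega(\sigma x)=M_\omega(x)+M_\omega(\sigma x).\]
With $u=e^{\ii\omega g(x)}$, this can be written $(u-1)\big(uM_\omega(x)-M_\omega(\sigma x)\big)=0$. Multiplying by $M_\omega(x)$ gives
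\[(\tilde M_\omega-M_\omega)(\tilde M_\omega-M_\omega\circ\sigma)=0.\]
At $\omega=0$ the second factor is $M_0-M_0\circ\sigma$, which is not identically zero by (S). By continuity, the same holds for all small $\omega$. Lemma \ref{lem:arrays} then gives $\tilde M_\omega=M_\omega$ for all small $\omega$, so $g=0$.

For the last statement, the first paragraph of the proof at $x=0$ shows that $p_2(0)$ has the same law in the two markets. The vector $p_2(x)$ is proportional to $\big(p_{i,2}(0)\Phi_i(x)/\Phi_i(0)\big)_i$. When all the ratios $R/\tilde R$ are constant, this is the same function of $p_2(0)$ in the two markets.
\end{proof}

\subsection{Uncounted customers}

If the non-buyers are not counted, the observed options no longer have probabilities that sum to one. Theorem \ref{th:id} then fails, even when the law of the traffic is known.

\begin{theorem}\label{th:leak}
Consider $d\ge1$ products and an outside option, with independent Poisson traffics of mean $s\ge2d$. Suppose that $x_{0,1}$ is not observed, and that $\Phi_i(x)=\varphi(x_i)$ for $i\geq1$.
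\begin{enumerate}
\item For all $\gamma\in\R$ and $A\geq1$, there is a market with $\varphi(k)=(1+k/A)^\gamma$ and a market with $\varphi=1$ whose observations have the same law.
\item Suppose also that all product weights lie in $[1/(6s),6/s]$. From $n$ independent two-week records, the minimax mean absolute error for $\varphi(1)/\varphi(0)$ is at least $1/(8\lceil\log(56nd)\rceil^2)$.
\end{enumerate}
\end{theorem}

\begin{rem}
When qualities are bounded, the feedback can also be read from the edge of the support of the weights, as in identification at infinity \cite{DM13}. The second point shows that this argument alone gives at best a logarithmic rate. Counting the non-buyers will give a parametric one.
\end{rem}

\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be independent, with density proportional to $\lambda^{A-1}e^\lambda$ on $(0,1)$. In both markets, take $p_{i,1}=\lambda_i/s$, so that $p_{0,1}\geq1/2$. The pairs $(x_{i,1},\lambda_i)$ are independent, with joint density proportional to $\lambda^{A+k-1}/k!$. Hence $Z_i=-(A+x_{i,1})\log\lambda_i$ is a standard exponential variable, independent of $x_{i,1}$.

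In the market without feedback, take
\[s\,\xi_{i,2}=(-A\log\lambda_i)^{-\gamma}=Z_i^{-\gamma}(1+x_{i,1}/A)^\gamma.\]
In the market with feedback, take $s\,\xi_{i,2}=(Z_i')^{-\gamma}$, with new independent standard exponential variables $Z_i'$. Then $(x_{i,1},w_{i,2})_{i\geq1}$ has the same law in the two markets. This proves the first point.

For the second, take $A=\lceil\log(56nd)\rceil$ and $\gamma=1/A$. In both markets, replace $\lambda_i$ by $\max(\lambda_i,1/e)$, clip $s\xi_{i,2}$ to $[1/e,e]$, and replace $\varphi(k)$ by $\varphi(\min(k,A))$. The weights now satisfy the bounds.

Before this change, the density of $-A\log\lambda_i$ is at most $e$ times the exponential density, and $\E e^{x_{i,1}}\le e^{e-1}$. So the change affects a given product with probability at most $(3e+e^{e-1})e^{-A}\le14e^{-A}$. The two laws of the $n$ records are therefore within total variation $28nde^{-A}\le1/2$. The two values of $\varphi(1)/\varphi(0)$ differ by $(1+1/A)^{1/A}-1\geq1/(2A^2)$. We conclude by Le Cam's bound, recalled in the Appendix.
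\end{proof}

\section{Estimation risk bounds on a single trajectory}\label{sec:est}

\subsection{Consistency}

Theorem \ref{th:id} concerns a law, while a retailer sees one trajectory. Since $\mu$ is unrestricted, we may take it to be the empirical law of the hidden variables along this trajectory. No ergodicity is then needed.

Suppose that the $N_t$ are i.i.d.\ with a known positive mass function, and that $(\xi_{i,t})$ is any deterministic array with values in $[1/B,B]$. Let $\Phi$ belong to a class $\mathcal C$ of feedback functions with values in $[1/B,B]$, closed under pointwise limits, all of whose ratios satisfy (F). An example is \eqref{eq:garnier}, with known finite-valued rules $\theta_i$ and any $\phi$ with values in $[1/B,B]$.

For $t\ge2$, the pair $(p_t,\xi_{t+1})$ stays in a known compact set $K$ on which all coordinates are positive. Let $\widehat P_n$ be the empirical law of $(X_t,X_{t+1})$ over $2\le t\le n+1$. Let $(\widehat\Phi,\widehat\mu)$ minimize $\|\widehat P_n-P_{\Phi',\mu'}\|$ over $\Phi'\in\mathcal C$ and laws $\mu'$ on $K$.

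\begin{cor}
Almost surely, for all $i,j,x$,
\[\frac{\widehat\Phi_i(x)\,\widehat\Phi_j(0)}{\widehat\Phi_j(x)\,\widehat\Phi_i(0)}\longrightarrow\frac{\Phi_i(x)\,\Phi_j(0)}{\Phi_j(x)\,\Phi_i(0)}.\]
\end{cor}

\begin{proof}
The parameter set is compact for pointwise and weak convergence. The map $(\Phi',\mu')\mapsto P_{\Phi',\mu'}$ is continuous pointwise, hence in $\ell^1$ by Scheff\'e's lemma. In particular, the minimum exists.

Let $\mu_n$ be the empirical law of the pairs $(p_t,\xi_{t+1})$. For fixed $(x,x')$, the quantity $P_{\Phi,\mu_n}(x,x')$ is the average over $t$ of $\Pro(X_t=x,X_{t+1}=x'\mid X_1,\dots,X_{t-1})$. The strong law for bounded martingale differences, applied separately to even and odd $t$, gives $\widehat P_n-P_{\Phi,\mu_n}\to0$ pointwise, almost surely.

On this event, take any subsequence along which $(\mu_n,\widehat\Phi,\widehat\mu)$ converges, say to $(\mu,\tilde\Phi,\tilde\mu)$. Then $\widehat P_n\to P_{\Phi,\mu}$ in $\ell^1$, and minimality gives $P_{\tilde\Phi,\tilde\mu}=P_{\Phi,\mu}$. By Theorem \ref{th:id}, every limit point of the ratio is the stated one.
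\end{proof}

\subsection{An explicit estimator}

We now assume that there is an outside option and that the traffic is Poisson with known means $s(t)$. In exchange, we drop the product form of the weights.

Let $(\F_t)$ be a filtration to which the counts are adapted. The field $\F_0$ may contain the whole hidden process. The weights $w_{i,t}$ are $\F_{t-1}$-measurable, and given $\F_{t-1}$ the counts $x_{0,t},\dots,x_{d,t}$ are independent Poisson variables with means $\lambda_{i,t}=s(t)p_{i,t}$. We observe $n+1$ weeks, and assume that
\[w_{i,t+1}=\psi_{i,t}(x_{i,t})\qquad(1\le i\le d),\]
where $\psi_{i,t}$ is an \emph{arbitrary unknown $\F_{t-1}$-measurable function}. For instance, $\psi_{i,t}(k)=\xi_{i,t+1}\phi(k/s(t),\theta_{i,t+1})$. The covariates may respond to $k$, to all earlier sales and to the hidden qualities.

We work in the regime where each product sells a few units per week and a fixed fraction of visitors buy nothing. That is, for some $s\geq d$ and $B\geq1$,
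\begin{equation}\label{eq:bounds}
s(t)/s,\quad s\,w_{i,1},\quad s\,\psi_{i,t}(\cdot)\quad\text{take their values in }[1/B,B].
\end{equation}
Fix $k\in\N$. Below, the positive constants $c,C$ depend only on $k$ and $B$.

Let $I_t$ be a set of products chosen before week $t$, with $\sum_{t\le n}|I_t|\geq nd/B$. One may take all the products. With $\pi_{i,t}=\Pro(x_{i,t}=k+1\mid\F_{t-1})$, our target is
\[\tau=\frac{\sum_{t\le n}\sum_{i\in I_t}\pi_{i,t}\,\psi_{i,t}(k+1)}{\sum_{t\le n}\sum_{i\in I_t}\pi_{i,t}\,\psi_{i,t}(k)}.\]
It is the average causal effect of the last sale on the products that sell $k+1$ units. If $\psi_{i,t}=\xi_{i,t+1}\varphi$, then $\tau=\varphi(k+1)/\varphi(k)$.

Define the traffic surprise $\eta_t=N_t-s(t)$ and the aggregate
\[T_{t,k}=\frac sd\sum_{i\in I_t}\one\{x_{i,t}=k\}\,\frac{x_{i,t+1}}{1+x_{0,t+1}}.\]
Let $\widehat T_t$ be any forecast of $T_{t,k}$ made before week $t$, for example $0$. We measure its error by $\Delta^2=\frac1n\sum_{t\le n}\|T_{t,k}-\widehat T_t\|_4^2$. The estimator is
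\[\widehat\tau=\frac{(k+1)\sum_{t\le n}T_{t,k+1}}{\sum_{t\le n}\big[k\,T_{t,k}-\eta_t\,(T_{t,k}-\widehat T_t)\big]},\]
clipped to $[B^{-2},B^2]$, and set to $1$ if the denominator is zero.

\begin{theorem}\label{th:upper}
Under \eqref{eq:bounds},
\[\E|\widehat\tau-\tau|\le C\sqrt{\frac{1+s\Delta^2}{n}}+Ce^{-cs}.\]
For the forecast $\widehat T_t=0$ we have $\Delta\le C$, so the first term is at most $C\sqrt{s/n}$.
\end{theorem}

\begin{rem}
There is no smoothness, contraction or mixing assumption. If the aggregate can be forecast with accuracy $\Delta=O(d^{-1/2})$ and $s$ is of order $d$, the first term is $O(n^{-1/2})$, even when $n$ is much smaller than $d$. The proof applies unchanged to the independent records of Theorem \ref{th:leak}.
\end{rem}

\begin{proof}
By \eqref{eq:bounds} and $d\le s$, the product weights sum to at most $B$. Hence $\lambda_{0,t}\geq cs$, and for $i\geq1$ we have $c\le\lambda_{i,t}\le C$ and $\pi_{i,t}\geq c$. Lemma \ref{lem:poisson} and conditional independence give $\|T_{t,k}\|_4\le C$, which proves the last statement. They also give
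\[\E[T_{t,k}\mid\F_t]=(1-e^{-\lambda_{0,t+1}})\,T^*_{t,k},\qquad T^*_{t,k}=\frac sd\sum_{i\in I_t}\one\{x_{i,t}=k\}\,\psi_{i,t}(k)\le B.\]
The same facts hold with $k+1$ in place of $k$.

Cannibalization enters here. On $\{x_{i,t}=k\}$ we have $k-\eta_t=s(t)-\sum_{j\neq i}x_{j,t}$. Given $\F_{t-1}$, the right-hand side is independent of $x_{i,t}$ and has mean $\lambda_{i,t}$. Therefore
\begin{equation}\label{eq:robbins}
\E\big[(k-\eta_t)\one\{x_{i,t}=k\}\mid\F_{t-1}\big]=\lambda_{i,t}\,\Pro(x_{i,t}=k\mid\F_{t-1})=(k+1)\pi_{i,t}.
\end{equation}

Let $G_t=(k+1)T_{t,k+1}$ and $H_t=(k-\eta_t)T_{t,k}+\eta_t\widehat T_t$ be the terms of the numerator and of the denominator of $\widehat\tau$. Put
\[G_t^*=\frac{(k+1)s}{d}\sum_{i\in I_t}\pi_{i,t}\psi_{i,t}(k+1),\qquad H_t^*=\frac{(k+1)s}{d}\sum_{i\in I_t}\pi_{i,t}\psi_{i,t}(k).\]
By \eqref{eq:robbins} and $\E[\eta_t\mid\F_{t-1}]=0$,
\[\big|\E[G_t\mid\F_{t-1}]-G^*_t\big|+\big|\E[H_t\mid\F_{t-1}]-H^*_t\big|\le C\sqrt s\,e^{-cs}.\]
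Since $\|\eta_t\|_4\le C\sqrt s$, we also have
\[\|G_t\|_2^2+\|H_t\|_2^2\le C\big(1+s\|T_{t,k}-\widehat T_t\|_4^2\big).\]
The variables $H_t-\E[H_t\mid\F_{t-1}]$ are $\F_{t+1}$-measurable, so they are orthogonal at lags of two or more. The same holds for $G_t$. Denote averages over $t\le n$ by a bar. After decreasing $c$, we obtain
\[\E|\bar G-\bar G^*|+\E|\bar H-\bar H^*|\le C\sqrt{\frac{1+s\Delta^2}{n}}+Ce^{-cs}.\]
Finally, $\tau=\bar G^*/\bar H^*\in[B^{-2},B^2]$ and $\bar H^*\geq c$. We thus have
\[|\widehat\tau-\tau|\le C\big(|\bar G-\bar G^*|+|\bar H-\bar H^*|\big),\]
by direct calculation if $|\bar H-\bar H^*|\le\bar H^*/2$, and by the clipping otherwise.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
Let $B=6$, $s(t)=s\geq d$, $I_t=\{1,\dots,d\}$ and $n\geq s^2$. There are a constant forecast and two markets of the form $\psi_{i,t}=\xi_{i,t+1}\varphi$, both satisfying \eqref{eq:bounds} and $\Delta\le C/\sqrt d$, with the following property. Every estimator $\tilde\tau$ based on $X_1,\dots,X_{n+1}$ satisfies, in one of the two markets,
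\[\E|\tilde\tau-\tau|\geq c\sqrt{\frac{s}{nd}}.\]
\end{theorem}

\begin{rem}
For $s^2\le n\le e^{cs}$, the minimax risk over markets with $\Delta\le C/\sqrt d$ is therefore of order $\sqrt{s/(nd)}$, and $\widehat\tau$ attains it. The case $d=1$ shows that the general bound $\sqrt{s/n}$ cannot be improved uniformly in $d$.
\end{rem}

\begin{proof}
Let $v_{i,t}$ be independent and uniform on $\{0,1\}$, and include them in $\F_0$. Put
\[c_0=\Big(1+\frac{3d}{2s}\Big)^{-1},\qquad f(m)=\frac{2^me^{-c_0}}{1+2^me^{-c_0}}.\]
For $0\le\epsilon\le d^{-1/2}$, define a market $\Pro_\epsilon$ by
\[w_{i,1}=\frac{2^{v_{i,1}}}{s},\qquad \xi_{i,t+1}=\frac{2^{v_{i,t+1}}e^{-\epsilon v_{i,t}}}{s},\qquad\varphi=e^{\epsilon f}.\]
Then $s\,w_{i,t+1}=2^{v_{i,t+1}}e^{\epsilon D_{i,t}}$, where $D_{i,t}=f(x_{i,t})-v_{i,t}\in[-1,1]$ and $D_{i,0}=0$. So \eqref{eq:bounds} holds. Since $c_0\in[2/5,1]$, we have $\tau\geq1+c\epsilon$, while $\tau=1$ under $\Pro_0$. For every $r$, the sum $W_t=\sum_{i\geq1}w_{i,t}$ satisfies
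\begin{equation}\label{eq:W}
\|W_t-3d/(2s)\|_r\le C_r(\epsilon+s^{-1/2}).
\end{equation}

\emph{Step 1: the data say little about $D_t$.} Condition on $X_1,\dots,X_t$ and on all the $v_{j,u}$ with $u\le t$, except $v_{i,t}$. By Bayes' formula, the log-odds of $v_{i,t}=1$ are
\[x_{i,t}\log2-N_t\log(1+\alpha/s),\qquad\alpha=\frac{e^{\epsilon D_{i,t-1}}}{1+W_t^\circ},\]
where $W_t^\circ$ is the value of $W_t$ when $v_{i,t}=0$. By \eqref{eq:W}, $\|\alpha-c_0\|_2\le C(\epsilon+s^{-1/2})$. Also $|N_t\log(1+\alpha/s)-\alpha|\le C(1+|N_t-s|)/s$, whose $L^2$ norm is at most $Cs^{-1/2}$.

The log-odds of $f(x_{i,t})$ are $x_{i,t}\log2-c_0$, and the logistic function is Lipschitz. By Jensen's inequality, $m_t=\E_\epsilon[D_t\mid X_1,\dots,X_t]$ therefore satisfies
\begin{equation}\label{eq:m}
\E_\epsilon|m_t|_2^2\le Cd\,(s^{-1}+\epsilon^2).
\end{equation}

\emph{Step 2: the two markets are close.} Fix $v\in\{0,1\}^d$. For $u\in[-1,1]^d$, put
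\[Y(u)=1+\frac1s\sum_{i=1}^d2^{v_i}e^{u_i},\qquad\lambda_0(u)=\frac s{Y(u)},\qquad\lambda_i(u)=\frac{2^{v_i}e^{u_i}}{Y(u)},\]
and $h_j(u)=(\lambda_j(u)-\lambda_j(0))/\sqrt{\lambda_j(0)}$ for $0\le j\le d$.

On the segment from $0$ to $u$, $Y$ is bounded above and below by constants. Its first derivative along this segment is at most $C\|u\|/s$, and its second is at most $Cd|u|_\infty^2/s$. Let $J$ be the Jacobian of $h$ at $0$. Since $d\le s$, these bounds give
\[|h(u)|_2+|Ju|_2\le C|u|_2,\qquad|h(u)-Ju|_2\le C\sqrt d\,|u|_\infty^2.\]

Given $X_1,\dots,X_t$ and $v_{\cdot,t+1}=v$, the vector $X_{t+1}$ is Poisson with mean $\lambda(0)$ under $\Pro_0$. Under $\Pro_\epsilon$ it is a mixture of Poisson laws with mean $\lambda(\epsilon D_t)$. Let $D,D'$ be independent draws from the law of $D_t$ given $X_1,\dots,X_t$, and let $\kappa=\langle h(\epsilon D),h(\epsilon D')\rangle$. Then $|\kappa|\le C\epsilon^2d\le C$. By Lemma \ref{lem:poisson}, the $\chi^2$ divergence between the two conditional laws is
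\[\E e^\kappa-1\le|\E h(\epsilon D)|_2^2+C\epsilon^4d^2\le C\epsilon^2|m_t|_2^2+C\epsilon^4d^2.\]
The Kullback--Leibler divergence is at most $\chi^2$. It does not increase when $v_{\cdot,t+1}$, which is uniform and independent of the past in both markets, is integrated out. As $X_1$ has the same law in both markets, the chain rule and \eqref{eq:m} bound the divergence between the observed trajectories by
\[Cn\big(\epsilon^2d/s+\epsilon^4d^2\big).\]
Take $\epsilon=\delta\sqrt{s/(nd)}$. Since $n\geq s^2$, this bound is at most $C(\delta^2+\delta^4)$, which is below $1/2$ for a small constant $\delta$. Pinsker's inequality and Le Cam's bound give the stated risk.

\emph{Step 3: the aggregate is predictable.} In this step, $O(d^{-1/2})$ is meant in every $L^r$, under either market. By \eqref{eq:W}, for every $t$,
\[\max_{i\geq1}|\lambda_{i,t}-c_02^{v_{i,t}}|+|\lambda_{0,t}/s-c_0|=O(d^{-1/2}).\]
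With Lemma \ref{lem:poisson}, this gives $s/(1+x_{0,t+1})=1/c_0+O(d^{-1/2})$.

Let $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$. In the average $\frac1d\sum_i\one\{x_{i,t}=k\}x_{i,t+1}$, replace $x_{i,t+1}$ by $\lambda_{i,t+1}$, and then by $c_02^{v_{i,t+1}}$. Next replace the indicator by $P_k(\lambda_{i,t})$, and then by $P_k(c_02^{v_{i,t}})$. Finally replace the resulting i.i.d.\ average by its mean. Each replacement costs $O(d^{-1/2})$, by the last display or by the Marcinkiewicz--Zygmund inequality applied conditionally. Hence
\[T_{t,k}=\tfrac34\big(P_k(c_0)+P_k(2c_0)\big)+O(d^{-1/2}),\]
and this constant is the required forecast.
\end{proof}

\section{Application to E-commerce prices and rankings}\label{sec:app}

We return to the model \eqref{eq:garnier}, on a platform that knows its own pricing and ranking rules. Suppose that $\theta_i$ takes finitely many values for each value of $x_i$. Write $a_i(x)=(x_i/s,\theta_i(x))$ for the state of product $i$.

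\begin{cor}\label{cor:price}
Let $\phi$ be the true competitiveness function. Another positive function $\tilde\phi$ is compatible with the law of $(X_1,X_2)$ if and only if there are constants $c_i>0$ and a function $h$ such that
\[\frac{\phi(a_i(x))}{\tilde\phi(a_i(x))}=c_i\,h(x)\qquad\text{for all products }i\text{ and all }x,\]
with $h=1$ when there is an outside option.
\end{cor}

\begin{proof}
Both functions give ratios that satisfy (F). Necessity is Theorem \ref{th:id}, applied against a fixed option $j$, which we take to be the outside option if there is one. Conversely, the qualities $\tilde\xi_{i,2}=c_i\xi_{i,2}$ give the same shares $p_2(x)$.
\end{proof}

With an outside option, $\phi$ is thus determined up to one constant on all the states that a product can reach through some realization of the sales. If a rival's sale can move its price from $\theta$ to $\theta'$ at a share $y$, then $\phi(y,\theta')/\phi(y,\theta)$ is identified. If prices never respond to sales, $\phi$ can be multiplied by any positive function of the price, and the price effect is not identified. The feedback loop that distorts the fitted curves of \cite{Gar20} is therefore also what makes the true price effect recoverable.

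Theorem \ref{th:upper} can estimate such an effect. Suppose that $s(t)=s$, and that the price moves from $\theta$ to $\theta'$ when the stock falls below a threshold. Among the products priced at $\theta$, let $I_t$ contain those whose $(k+1)$-th sale of the week would trigger the change. Let $I'_t$ contain those that need more than $k+1$ sales to trigger it. Both sets are known before week $t$, and the two targets satisfy
\[\frac{\tau}{\tau'}=\frac{\phi((k+1)/s,\theta')}{\phi((k+1)/s,\theta)}.\]
If each group contains a fixed fraction of the product-weeks, $\widehat\tau/\widehat\tau'$ estimates this price effect at the rate of Theorem \ref{th:upper}. The hidden qualities of the two groups need not be comparable.

\section{Conclusion}

Competition makes it possible to separate the effect of past sales from a hidden quality of arbitrary law. When all customers are counted, the law of two weeks of observations determines the same feedback as an experiment on sales. When non-buyers go uncounted, a power-law feedback of any exponent can be imitated exactly by quality. When they are counted, an explicit estimator reaches the optimal rate without any stability condition.

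The results require customers who choose independently and a traffic that is independent of the qualities. Two questions remain open. We do not know whether conditions (F) and (S) can be removed altogether for three or more options, as they can for two. In a closed market we prove identification and consistency, but no rate.

\section{Appendix}

\subsection{Standard inequalities}

Le Cam's bound concerns two laws within total variation $1/2$ whose parameters differ by $\delta$. It states that every estimator has mean absolute error at least $\delta/4$ under one of them. Pinsker's inequality bounds the total variation by $\sqrt{\mathrm{KL}/2}$. See \cite[Chapter 2]{Tsy09}.

We use the Marcinkiewicz--Zygmund inequality in the following form. For $r\geq2$, an average of $d$ independent centered variables with $L^r$ norms at most $K$ has $L^r$ norm at most $C_rK/\sqrt d$.

\subsection{Moments of the Poisson distribution}

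\begin{lem}\label{lem:poisson}
Let $x$ be a Poisson variable of mean $\lambda>0$, and let $r\geq1$ be an integer. Then
\[\E\frac1{1+x}=\frac{1-e^{-\lambda}}\lambda,\qquad\E\frac1{(1+x)^r}\le\frac{r!}{\lambda^r},\qquad\|x-\lambda\|_r\le C_r\sqrt{1+\lambda}.\]
Moreover, consider a mixture of product Poisson laws with random mean vector $\Lambda$, and let $\Lambda'$ be an independent copy of $\Lambda$. Its $\chi^2$ divergence from the product Poisson law with means $(\lambda_j)$ is
\[\E\exp\Big(\sum_j\frac{(\Lambda_j-\lambda_j)(\Lambda_j'-\lambda_j)}{\lambda_j}\Big)-1.\]
\end{lem}

\begin{proof}
Shifting the index of summation gives $\E[x!/(x+r)!]=\Pro(x\geq r)/\lambda^r$. The first two claims follow, since $(x+1)\cdots(x+r)\le r!\,(x+1)^r$.

For the third, write $x$ as a sum of $\lceil\lambda\rceil$ independent Poisson variables of mean at most $1$, and apply the Marcinkiewicz--Zygmund inequality.

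For the last, expand the square of the mixture density. With $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$, use in each coordinate the identity
\[\sum_k\frac{P_k(a)P_k(b)}{P_k(\lambda)}=\exp\Big(\frac{(a-\lambda)(b-\lambda)}\lambda\Big).\qedhere\]
\end{proof}

\end{document}
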